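# The Total Flow Pushed by the Simultaneous Parametric Maximum-Flow Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Simultaneous Parametric Maximum-flow (SPM) algorithm of Zhang, Ward and Feng balances the λ-values of $n$ nodes by pushing flow along paths chosen in an arbitrary order. Its convergence theorem concerns the sorted λ-values, needs an extra assumption, and states no bound. We remove the assumption and bound the total flow pushed, relative to the initial imbalance. For continuous, strictly monotone capacities this ratio is at most $2^n-2$, so every arc flow converges absolutely. The bound is optimal within a factor of 4. If all slopes of the parametric capacities lie within a fixed factor $\kappa>1$ of each other in absolute value, the worst-case ratio over general networks is $\exp(\Theta(\log^2 n/\log\log n))$. If these capacities are also affine, it is at most $\kappa(n-1)$.

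**Keywords.** maximum-flow, parametric networks, balancing, absolute convergence, averaging dynamics

**AMS(MOS) subject classifications.** 05C21, 05C85, 90C35

## 1. Introduction

In a monotone parametric network, the capacities out of the source increase with a parameter λ and the capacities into the target decrease. The min-cuts form a nested chain. It can be computed by the method of Gallo, Grigoriadis & Tarjan (1989), or by reductions to ordinary maximum flow (Tarjan et al. 2006; Axiotis et al. 2021).

Zhang, Ward & Feng (2004) proposed the SPM algorithm, which gives each node adjacent to the source or target its own λ-value and repeatedly moves two values toward each other. Their Convergence Theorem says that the *sorted* λ-values converge absolutely for every order of operations. It needs their *Assumption A*, that a finite total upward movement of λ-values is always accompanied by a finite total downward movement. They verify this assumption when the slopes of the capacities are bounded above and away from zero.

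Tarjan et al. (2006) proved a polynomial running time for round-robin balancing on ordinary networks with integer capacities. For arbitrary orders, the closest results concern averaging dynamics. Hendrickx & Tsitsiklis (2013) prove that the total movement is finite in cut-balanced systems, which cover the bounded-slope case. Their potential has geometric weights and leads to bounds exponential in $n$. Chazelle (2011) proves exponential upper and lower bounds on the total 1-energy of bidirectional agreement systems. Güntürk & Thao (2019) prove absolute convergence for arbitrary sequences of projections onto finitely many subspaces of a Euclidean space. This covers exact equalizations with affine capacities, with constants that depend on the subspaces.

### 1.1 Contributions of This Paper

Let $T$ be the total flow pushed in a run and $D$ the initial imbalance, defined in Section 1.2. Parametric capacities are always continuous and strictly monotone.

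1. **Arbitrary capacities.** Every run has $T\le(2^n-2)D$ (Theorem 1). Hence, without Assumption A, each arc flow converges absolutely and each individual λ-value converges. The ratio $T/D$ can approach $2^{n-2}$ on bipartite networks (Theorem 2).
2. **Bounded slopes.** For every fixed slope ratio $\kappa>1$, the supremum of $T/D$ over general networks is
$$\exp\big(\Theta(\log^2 n/\log\log n)\big),$$
with constants depending on κ (Theorems 3 and 4). The same estimate holds for the total movement of the λ-values divided by their initial spread.

The second result is the main one. It quantifies the original theorem under the original slope condition, and it replaces the exponential bounds of averaging dynamics by a quasi-polynomial one. Its lower bound is caused by nonlinearity: affine capacities with slope ratio κ give $T\le\kappa(n-1)D$ (Section 2.4). These results bound the movement of the algorithm under every schedule. They are not running-time bounds.

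### 1.2 Basic Concepts and Terminology

**Network:** The node set is $\{s,t\}\cup U\cup V\cup W$, and $n=|U|+|V|$. The source arcs $(s,u)$, $u\in U$, have strictly increasing capacities $c_{s,u}(\lambda)$. The target arcs $(v,t)$, $v\in V$, have strictly decreasing capacities $c_{v,t}(\lambda)$. Other capacities are constant. In a bipartite network $W$ is empty.

**SPM Algorithm:** The parametric capacity constraints are dropped, and a flow $f$ defines $\lambda_u=c_{s,u}^{-1}(f_{s,u})$ and $\lambda_v=c_{v,t}^{-1}(f_{v,t})$. We assume these values are defined and finite for the initial flow. A *simple residue path* joins a node of $U$ and a node of $V$, possibly through $W$, and has positive residue capacity from the end with the strictly smaller λ-value to the other end. An *operation* pushes flow in that direction, adjusting the source and target arcs, until the two values agree or the path is saturated. A *run* is any finite or infinite sequence of operations.

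**Loads and Levels:** Put $x_u=f_{s,u}$, $g_u=c_{s,u}$ for $u\in U$, and $x_v=-f_{v,t}$, $g_v=-c_{v,t}$ for $v\in V$. Then $x_i=g_i(\lambda_i)$ with $g_i$ increasing. We call $x_i$ the *load* and $\lambda_i$ the *level* of node $i$. Unless stated otherwise, "node" now means one of these $n$ nodes.

**Transfer:** A transfer moves load from a *donor* to a *receiver* of strictly lower level, without reversing the order of their levels. Each operation is a transfer of the amount pushed. Levels therefore stay in their initial range.

**Imbalance:** Let $\lambda^*$ satisfy $\sum_i g_i(\lambda^*)=\sum_i x_i$. The imbalance is $D=\sum_i(x_i-g_i(\lambda^*))^+$, evaluated at the start. If $D=0$, no operation is possible.

**Slope Ratio:** The slope ratio is at most κ if all chords of all the $g_i$ have slopes in one interval $[\delta,\kappa\delta]$ with $\delta>0$. Scaling the flows makes $\delta=1$. The total movement of the levels then lies between $2T/\kappa$ and $2T$, and their initial spread $S$ satisfies $S/2\le D\le\kappa nS$.

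Section 2 treats arbitrary capacities. Sections 3 and 4 give the upper and lower bounds for bounded slopes, and Section 5 concludes. One lemma is proved in Appendix A.

## 2. Convergence for Arbitrary Monotone Capacities

### 2.1 The load above a level

Perform the transfers one after another at unit rate, so that the time τ equals the amount pushed so far. Define
$$E_\tau(z)=\sum_i\big(x_i(\tau)-g_i(z)\big)^+. \tag{2.1}$$
This is a nonlinear form of the usual test function for majorization. It is non-increasing in τ, because the donor is above $z$ whenever the receiver is.

A nonempty proper set $A$ of nodes is *upper* if all its levels strictly exceed all other levels. Write $x_A=\sum_{i\in A}x_i$ and $g_A=\sum_{i\in A}g_i$.

**Lemma 1:** If $A$ is upper at time τ, then $x_A(\tau')\le x_A(\tau)$ for all $\tau'\ge\tau$, and $0\le x_A(\tau)-g_A(\lambda^*)\le D$.

**Proof:** Choose a level $z$ separating $A$ from the other nodes at time τ. Then
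$$x_A(\tau')-g_A(z)\le E_{\tau'}(z)\le E_\tau(z)=x_A(\tau)-g_A(z).$$
Also $x_A(\tau)-g_A(\lambda^*)\le E_\tau(\lambda^*)\le D$. The numbers $x_i(\tau)-g_i(\lambda^*)$ sum to zero. They are nonnegative on $A$ if $z\ge\lambda^*$, and nonpositive outside $A$ otherwise. In both cases their sum over $A$ is nonnegative. •

### 2.2 The convergence of the flows

We charge the movement to a finite family of linear functions, in the spirit of length bounds for steepest-descent curves (Manselli & Pucci 1991).

**Theorem 1 (Convergence Theorem):** For continuous, strictly monotone capacities, every run satisfies
$$T\le(2^n-2)D.$$
Every arc flow converges absolutely, and every $\lambda_i$ converges. If the run is infinite and every path that is eventually always a simple residue path is chosen infinitely often, then the limit has no simple residue path.

**Proof:** Cut each transfer into finitely many time intervals inside which the order of the levels is constant. Assign each interval to the set $A$ of nodes whose level is at least that of the donor. This set is upper, and $x_A$ falls at unit rate during the interval.

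By Lemma 1, the ranges swept by $x_A-g_A(\lambda^*)$ in the intervals assigned to $A$ lie in $[0,D]$ and have disjoint interiors. These intervals therefore have total length at most $D$. There are $2^n-2$ possible sets $A$.

An operation changes each arc flow by at most the amount pushed, so the flows converge absolutely. The levels converge by continuity. Finally, suppose the limit has a simple residue path. At all late steps its residue capacity and its difference of levels are positive. But an operation on it makes one of them zero. •

If the slopes are bounded away from zero, each $\lambda_i$ converges absolutely as well. No upper bound on the slopes is needed.

### 2.3 The sharpness of the theorem

**Theorem 2:** For every $n\ge2$ and $\epsilon>0$, there is a bipartite network with affine capacities and a finite run with $D=1$ and $T\ge2^{n-2}-\epsilon$.

**Proof:** Let $g_i(\lambda)=w_i\lambda$. Start with $w_1=w_2=1$ and levels $1,-1$. Then $D=1$, and equalizing the two levels moves one unit.

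Given a finite sequence of equalizations on $k$ nodes, add node $k+1$ at level 0 with a small weight $w_{k+1}$. Replace each equalization of $i$ and $j$ by many alternating equalizations of $\{i,k+1\}$ and $\{j,k+1\}$. As their number grows, the three levels approach their weighted mean. As $w_{k+1}\to0$, the net changes at $i$ and $j$ therefore approach those of the old sequence. Each new operation involves only one of $i,j$, so the total moved is at least twice the old total, up to an arbitrarily small error.

Repeat until there are $n$ nodes. Every operation now involves node $n$. Take $U=\{1,\dots,n-1\}$, $V=\{n\}$, infinite-capacity arcs $(i,n)$, and
$$c_{s,i}=w_i(\lambda+1),\qquad c_{n,t}=\sum_{i<n}w_i-w_n\lambda,\qquad -1\le\lambda\le1.$$
The flow balances because $\sum_iw_i\lambda_i=0$. Arc $(i,n)$ carries $w_i(\lambda_i+1)\ge0$, so it never obstructs an equalization. •

Absolute convergence of the *levels* can fail without Assumption A. On the same graph with $n=3$, take $c_{s,1}=c_{s,2}=\lambda+1$, $c_{3,t}=2-\lambda^3$ and levels $(1,-1,0)$. Equalize node 3 alternately with nodes 1 and 2. The spread $S=\lambda_1-\lambda_2$ stays positive and tends to zero, and $|\lambda_3|\le S$. Since $|dS|=3\lambda_3^2|d\lambda_3|$, we have $d(1/S)\le3|d\lambda_3|$. So the middle entry of the sorted sequence has infinite variation.

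### 2.4 Affine capacities

**Proposition:** If the $g_i$ are affine with slopes $w_i\in[1,\kappa]$, then $T\le\kappa(n-1)D$.

**Proof:** Use the weighted Gini sum $\sum_{i<j}w_iw_j|\lambda_i-\lambda_j|$. During a transfer from $i$ to $j$, its derivative is
$$-w_i-w_j-\sum_{l\ne i,j}w_l\big(\operatorname{sgn}(\lambda_i-\lambda_l)-\operatorname{sgn}(\lambda_j-\lambda_l)\big)\le-2.$$
Its initial value is at most $\kappa(n-1)\sum_iw_i|\lambda_i-\lambda^*|=2\kappa(n-1)D$. •

## 3. A Quasi-Polynomial Bound for Bounded Slopes

**Theorem 3:** For fixed $\kappa\ge1$, every run on a network with slope ratio at most κ satisfies $T\le\exp(O(\log^2n/\log\log n))\,D$.

In this section and in Appendix A, slopes lie in $[1,\kappa]$, and $C$ denotes constants depending only on κ. It suffices to treat finite runs. The operations of such a run begin and end at finitely many levels. By interpolation and extension, we may assume that the $g_i$ are piecewise linear on $\mathbb R$.

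We reduce $r$ nodes to about $r/(\log r)^{1/3}$ nodes while losing a factor $r^C$. For the induction we must allow load to enter and leave.

### 3.1 Processes, walls and boxes

**Process:** A process is a continuous, piecewise linear motion of the loads over a bounded time interval. On each piece the velocity is the sum of at most one unit-rate transfer and an arbitrary *external* vector. Let $X(J)$ be the integral over $J$ of the $\ell_1$-norm of this vector, and $X$ the integral over all time. Statements about rates ignore finitely many instants.

Let $R(r)$ be the least constant such that every process on at most $r$ nodes, with all levels in an interval of length $S$, spends time at most $R(r)(X+S)$ on transfers. Then $R(1)=0$, and every run has $T\le2R(n)D$. From now on, fix $r\ge2$ and consider processes on at most $r$ nodes.

**Wall:** A wall is a continuous, piecewise linear function $z(\tau)$. Its total variation is written var. A transfer *meets* the wall when $z$ lies weakly between the two levels involved.

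**Floor:** A process has *order $k$ with floor $a$* if at most $k$ nodes are strictly above the wall $a$ at each time. These nodes may change with time. The *cost* of the process is
$$\Gamma=X+E_0(a(0))+k\operatorname{var}(a).$$
Let $H(k)$ be the least constant such that the transfers with both levels strictly above the floor always take time at most $H(k)\Gamma$. Thus $H(0)=0$.

For $J=[\tau_0,\tau_1]$, define the *budget*
$$b(z;J)=E_{\tau_0}(z(\tau_0))-E_{\tau_1}(z(\tau_1))+X(J)+\kappa k\operatorname{var}(z;J).$$
It is additive in $J$. For a constant wall the last term vanishes, and no floor is needed.

**Lemma 2:** If $z$ is constant, then $b(z;J)$ is at least the time in $J$ spent on transfers meeting $z$. The same holds for any wall $z\ge a$ in a process of order $k$, counting only instants with $z>a$. In particular these budgets are nonnegative.

**Proof:** Apart from finitely many instants,
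$$\frac{d}{d\tau}E_\tau(z(\tau))=\sum_{i\in A}\frac{d}{d\tau}\big(x_i-g_i(z)\big) \tag{3.1}$$
holds for both $A=\{i:\lambda_i>z\}$ and $A=\{i:\lambda_i\ge z\}$, since a node moving with the wall contributes zero. A transfer contributes at most 0 for either set. If it meets $z$, it contributes $-1$ for one of them. When $z>a$, both sets have at most $k$ elements. When $z=a$, use the first set. Now integrate. •

**Box:** A box $B=J\times I$ is the product of a closed time interval and a closed interval of levels. Its *height* is $|I|$, and its *weight* is
$$\omega(B)=X(J)+r|I|+\max_{z\in I}b(z;J).$$
A node is *active* in $B$ if its level is interior to $I$ at some time in $J$. We use two facts.

- **Cutting.** Cutting $J$ at $N$ instants gives boxes of total weight at most $C(\omega(B)+Nr|I|)$. Indeed, $E_\tau$ is $\kappa r$-Lipschitz, so the budgets at two levels of $I$ differ by at most $2\kappa r|I|$.
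- **Clipping.** Keep the active nodes and replace each level by the nearest point of $I$. This gives a process containing all transfers interior to $B$. A transfer with just one level interior to $I$ meets an end of $I$, and we treat it as external. By Lemma 2, the new external total is at most $3\omega(B)$.

**Lemma 3:** Let $B=J\times I$ and $0<d\le|I|$. Then $J$ can be cut into at most $Cr^2|I|\omega(B)/d^2$ pieces so that, within a piece, no node visits both ends of a subinterval of $I$ of length $d$.

**Proof:** Put $\gamma=d/(2r+3)$. Call a multiple of γ in $I$ *free* if no level is at distance less than γ from it at the start of the current piece. Every subinterval of length $d$ has a free point in its interior. End the piece when a level first reaches a free point $z$.

If that level came from above, the load $E(z)-E(z+\gamma)$ stored between $z$ and $z+\gamma$ has fallen by at least γ. If it came from below, $E(z-\gamma)-E(z)$ has risen by at least γ. The budgets at $z\pm\gamma$ are nonnegative, so in both cases the budget of $z$ on this piece is at least γ. There are at most $|I|/\gamma+1$ grid points, each with total budget at most $\omega(B)$. •

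The next lemma says that large tight clusters can be followed by thin boxes of small total weight. Fix an integer $1\le m\le r/2$. Given $\ell>0$, call $(\tau,z)$ *heavy* if at least $2m$ nodes have levels within $2\ell$ of $z$ at time τ.

**Lemma 4 (Covering Lemma):** Let $B=J\times I$ and $0<\ell\le|I|$. Put $h_0=8\kappa r\ell$ and
$$K=\Big(C\,\frac rm\,\big(2+\log_2(|I|/\ell)\big)\Big)^{C(r/m)^2}.$$
There is a finite family of sub-boxes of $B$, each of height at most $6h_0$, such that:

a) their total weight is at most $K\omega(B)$;

b) no instant is interior to more than $K$ of their time intervals;

c) for every heavy $(\tau,z)\in B$, one of them contains $\{\tau\}\times(I\cap[z-h_0,z+h_0])$.

The proof is in Appendix A.

### 3.2 Splitting the nodes by a wall that moves little

For $1\le k\le r$, put $k'=k-\lceil k/(4\kappa)\rceil$.

**Lemma 5:** A process of order $k$ with floor $a$ and cost Γ has a wall $\theta\ge a$ with
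$$k\operatorname{var}(\theta)+k(\theta(0)-a(0))\le C\Gamma$$
such that, at all times, at most $k'$ nodes are strictly above θ and at most $k'$ are strictly between $a$ and θ.

**Proof:** Let $\mu_1\ge\mu_2\ge\cdots$ be the numbers $\max(\lambda_i,a)$, followed by copies of $a$. Put $p=\lceil k/(4\kappa)\rceil$ and $q=\lceil k/2\rceil$. Start at $\theta(0)=\mu_q(0)$, and keep θ constant except when it must move to maintain $\mu_q\le\theta\le\mu_p$. The two counts are then at most $q-1\le k'$ and $k-p=k'$. Also $k(\theta(0)-a(0))\le2E_0(a(0))$.

Let $P$ be the total rise of θ while $\theta>a$, and $Q$ its total fall. During such a rise, at least $q$ nodes are at or above θ. During a fall, at most $p-1<k/(4\kappa)$ nodes are strictly above θ. Integrating (3.1) gives
$$0\le E_0(a(0))+X-\tfrac k2P+\tfrac k4Q.$$
Rises with $\theta=a$ total at most $\operatorname{var}(a)$, so $Q\le P+2\operatorname{var}(a)+\theta(0)-a(0)$. The two inequalities give $k(P+Q)\le C\Gamma$. •

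### 3.3 The recursion

**Lemma 6:** For $1\le k\le r$,
$$H(k)\le CK_kH(k')+r^C\big(1+R(2m-1)\big), \tag{3.2}$$
where $K_k=1$ if $k<2m$, and $K_k=K_*:=(C(r/m)\log r)^{C(r/m)^2}$ otherwise.

**Proof:** Take θ from Lemma 5. With floor θ the process has order $k'$ and cost at most $C\Gamma$. So the transfers strictly above θ take time at most $CH(k')\Gamma$. Transfers strictly above $a$ that meet θ take time at most $C\Gamma$, by Lemma 2. It remains to bound the transfers strictly between $a$ and θ.

*Step 1: Epochs.* Fix $\zeta>0$. Start an epoch at the first instant, no earlier than the end of the previous epoch, at which the width $\Delta=\theta-a$ is at least ζ. End it when the variations of $a$ and θ in it add up to $\Delta/10$, or when the process ends. There are finitely many epochs, and they cover all times with width at least ζ. Our bounds will not depend on ζ, so we may let $\zeta\to0$ at the end.

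For an epoch $J$ with initial width Δ, put $\Phi=b(\theta;J)+X(J)+k\Delta$. The last width is at most $\theta(0)-a(0)+\operatorname{var}(a)+\operatorname{var}(\theta)$, and each earlier one is ten times the variation in its epoch. Lemma 5 therefore gives
$$\sum_{\text{epochs}}\Phi\le C\Gamma. \tag{3.3}$$

Fix an epoch starting at $\tau_0$, and put
$$I=[a(\tau_0)-\Delta,\ \theta(\tau_0)+\Delta],\quad B=J\times I,\quad \rho=\frac{\Delta}{10r^3},\quad \ell=\frac{\Delta}{10^4\kappa r^{10}}.$$
The function $E_\tau$ is $\kappa k$-Lipschitz above the floor and $\kappa r$-Lipschitz everywhere. Comparing budgets with that of θ gives
$$b(a+\rho;J)\le C\Phi,\qquad b(\theta-\rho;J)\le C\Phi,\qquad \omega(B)\le C(r/k)\Phi. \tag{3.4}$$

*Step 2: Transfers inside the layers $(a,a+\rho)$ and $(\theta-\rho,\theta)$.* Apply Lemma 3 with $d=\Delta/10$. This gives at most $Cr^3\Phi/(k\Delta)$ pieces.

In a piece $J'$, keep the nodes that are below $a+\rho$ at some time, and clip their levels from above at $a+\rho$. These nodes stay below θ throughout $J'$. The clipped process therefore has order $k'$ with floor $a$. Its external motion consists of the old external motion, transfers meeting $a+\rho$, and the motion of at most $k$ nodes held at $a+\rho$. So its cost is at most
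$$X(J')+b(a+\rho;J')+Ck\operatorname{var}(a;J')+\kappa k\rho.$$
By (3.4) and the choice of ρ, these costs sum to at most $C\Phi$.

For the other layer, keep the nodes that are above $\theta-\rho$ at some time in $J'$. They stay above $a$. Clip them from below at $\theta-\rho$, and change the signs of all levels and loads. This gives a process of order $k'$ with floor $-\theta$, and the same estimate applies. The two layers thus account for time at most $CH(k')\Phi$.

*Step 3: Transfers meeting a grid.* Transfers meeting a multiple of $\ell$ in $I$ take time at most $(3\Delta/\ell+1)\omega(B)\le r^C\Phi$.

At any instant τ not yet counted, the transfer lies inside one open cell of this grid. The center $z$ of the cell is at distance at least $\rho/2$ from both $a(\tau)$ and $\theta(\tau)$.

*Step 4: The point $(\tau,z)$ is heavy.* This requires $k\ge2m$. The transfer is interior to one of the boxes of Lemma 4, whose heights are at most $6h_0\le\min(\rho/10,\ \Delta/r^9)$.

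Apply Lemma 3 to $B$ with $d=\rho/10$, and cut all these boxes at the resulting instants, of which there are at most $Cr^8\omega(B)/\Delta$. By a), b) and the cutting estimate, the total weight is still at most $CK\omega(B)$.

Consider a resulting box that contains the transfer. At time τ, all its active nodes are within $\rho/5$ of $z$, hence strictly between $a$ and θ. So there are at most $k'$ of them. Clipping gives a process of order $k'$, with the bottom of the box as floor and with cost at most $C$ times the weight. Since $r/k\le r/m$, these transfers take time at most $CK_*H(k')\Phi$.

*Step 5: The point $(\tau,z)$ is not heavy.* Apply Lemma 3 to $B$ with $d=\ell$, and form all products of a time piece with a grid cell. Their total weight is at most $r^C\Phi$. In the box containing the transfer, every active node is within $2\ell$ of $z$ at time τ. So at most $2m-1$ nodes are active. By clipping, these transfers take time at most $r^CR(2m-1)\Phi$.

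Summing over the epochs with (3.3) proves (3.2). •

**Proof of Theorem 3:** Start from $k=r$ and iterate $k\mapsto k'$. This reaches 0 within $C\log r$ steps, of which at most $C\log(r/m)$ have $k\ge2m$. A constant floor placed at distance $S$ below the range of levels shows that $R(r)\le2\kappa rH(r)$. Hence
$$1+R(r)\le r^C\,K_*^{\,C\log(r/m)}\,\big(1+R(2m-1)\big). \tag{3.5}$$
Taking $m=\lfloor r/2\rfloor$ shows by induction that every $R(r)$ is finite.

For large $r$, take $m=\lceil r/(\log r)^{1/3}\rceil$. The logarithm of the middle factor in (3.5) is $O((\log r)^{2/3}(\log\log r)^2)$. Thus
$$\log(1+R(r))\le C\log r+\log\big(1+R(\lfloor3r/(\log r)^{1/3}\rfloor)\big).$$
Iterate from $r=n$. While $r\ge\exp\sqrt{\log n}$, each step lowers $\log r$ by $\Omega(\log\log n)$. There are $O(\log n/\log\log n)$ such steps, each contributing $O(\log n)$. The remaining steps contribute $O(\log n)$ in total. •

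## 4. A Matching Lower Bound in General Networks

**Theorem 4:** For fixed $\kappa>1$ and all large $n$, there is a network with $|U|+|V|\le n$, $|W|=2$ and slope ratio at most κ that has a finite run with $D>0$ and $T\ge\exp(\Omega(\log^2n/\log\log n))\,D$.

Fix ε such that $1/\varepsilon\ge2$ is an integer and $(1+\varepsilon)/(1-\varepsilon)<\kappa$. In this section slopes lie in $[1-\varepsilon,1+\varepsilon]$, and $g_i(0)=0$. A node is *plain* if $g_i(\lambda)=\lambda$. We first construct a sequence of transfers and then realize it as a run.

### 4.1 Engines

An *engine* is a set of nodes with a finite sequence of moves of rational amounts, starting and ending with all levels at 0. A move is a transfer, an *input* of load to a node, or an *output* of load from a node. The total input $Q$ must be positive, and it equals the total output. The *size* of the engine is its number of nodes. It has *gain* $G$ if its moves total at least $GQ$. Engines of gain 1 exist in every size, and idle nodes may always be added.

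An engine can be miniaturized. Suppose its levels stay in $[-Y,Y]$, with $Y$ an integer. Extend each $g_i(\lambda)-\lambda$ from this interval by repeated reflection at the endpoints. The extension is ε-Lipschitz, has period $4Y$, and vanishes at multiples of $4Y$. Now scale levels and loads by $\eta/(4Y)$, for any rational $\eta>0$.

The resulting nodes have the same loads as plain nodes at all multiples of η. Whenever they all stand at the same multiple of η, a scaled copy of the engine can be run there. The copy stays within $\eta/4$ of that level, and its input is proportional to η.

### 4.2 Increasing the gain

**Lemma 7:** Let $M=2^L\ge\max(16,\,24L/\varepsilon)$, and let $k\ge M^4$ be a multiple of $M$. An engine of size $k$ and gain $G$ yields an engine of size $30Lk/\varepsilon$ and gain $GM/20$.

**Proof:** Put $N=M^2$ and $q=2k/(\varepsilon M)$. *Unit* $p$ is the level interval $[p-1,p]$. For $0\le j<M$, *block* $j$ consists of the units $jN+1,\dots,(j+1)N$.

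*Step 1: Kits.* Write $j,y\in\{0,\dots,M-1\}$ with $L$ bits, most significant first. For $1\le l\le L$ and $e\in\{0,1\}^L$, put
$$\chi_{l,e}(j)=(-1)^{e_1j_1+\dots+e_lj_l},\qquad \sigma_{l,e}(y)=y_l\,(-1)^{e_1y_1+\dots+e_{l-1}y_{l-1}}.$$
The sum of $\sigma_{l,e}(y)\chi_{l,e}(j)$ over $e$ is $M$ if $l$ is the first bit where $j$ and $y$ differ and $y_l=1$. Otherwise it is zero. Therefore
$$\sum_{l,e}\sigma_{l,e}(y)\chi_{l,e}(j)=M\cdot\mathbf 1[j<y]. \tag{4.1}$$
This is the standard dyadic decomposition of the triangular matrix, written with Walsh functions (compare Kwapień & Pełczyński 1970).

A *kit* has $3LM$ nodes $(l,e,\sigma)$, with $\sigma\in\{-1,0,1\}$. Node $(l,e,\sigma)$ has slope $1-\varepsilon\sigma\chi_{l,e}(j)$ in block $j$, and slope 1 outside $[0,MN]$. The kit is in *position* $y$ if the nodes $(l,e,\sigma_{l,e}(y))$ are at level $MN$ and the others are at level 0. By (4.1), it then stores
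$$LM-\varepsilon M\cdot\mathbf 1[j<y] \tag{4.2}$$
in each unit of block $j$. We use $q$ kits.

*Step 2: Tanks.* For $p=-1,\dots,MN+1$, *tank* $p$ consists of $20LM$ plain nodes with nominal level $p$. For $1\le p\le MN$ it belongs to the block of unit $p$. Every amount entering or leaving a tank is shared equally among its nodes.

To *switch* a kit to an adjacent position, we lower at most $LM$ nodes and raise at most $LM$ nodes, one unit at a time. A node descending through unit $p$ gives its load in that unit to tank $p-2$. A node ascending through unit $p$ draws from tank $p+1$. Each amount is at most 2.

We want the net effect to be as if tank $p$ had been used for unit $p$. This requires a net upward movement of some amount $u_p\in[0,6LM]$ from each tank $p$ to tank $p+1$. To obtain it, input $6LM$ at the top tank. Then, from the top down, transfer $6LM-u_p$ from tank $p+1$ to tank $p$. Finally output $6LM$ from the bottom tank.

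If the tanks start at their nominal loads, they deviate from them by at most $8LM$. Their levels thus deviate by at most $0.4$, and all these transfers are legal. By (4.2), a switch from $y$ to $y+1$ leaves a surplus $\varepsilon M$ in each tank of block $y$ and leaves the other tanks unchanged. The reverse switch leaves the corresponding deficit. Each switch uses input $6LM$, and its total surplus or deficit is $\varepsilon MN=2kN/q$.

*Step 3: The cycle.* Add a *front group*, consisting of the $k$ miniaturized nodes of the old engine, where $\eta\le1$ divides $N/q$. Add also a *rear group* of $k$ plain nodes. Start with the front at level $2N$, the rear one unit lower, and all kits in position 3. Then do the following.

a) For $c=2,\dots,M-3$, switch the kits one at a time from $c+1$ to $c+2$. Use each surplus to raise first the front and then the rear by $N/q$. The front rises from $cN$ to $(c+1)N$, and the donating tanks are at least one unit above it.

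b) Switch all kits down from $M-1$ to $M-4$, filling each deficit by inputs.

c) For $c=M-2,\dots,3$, switch the kits one at a time from $c-2$ to $c-3$. Fill each deficit by lowering both groups by $N/q$. The front falls from $cN$ to $(c-1)N$, and the receiving tanks have levels at most $(c-2)N$.

d) Switch all kits up from 0 to 3, removing each surplus by outputs.

The tanks are restored after every switch, and the cycle ends in its starting state. Its input is
$$6LM\cdot2(M-1)q+3q\varepsilon MN\le24LMk/\varepsilon+6kN\le7kN.$$

*Step 4: Using the old engine.* In a), the rear receives $k(M-4)N$ in total. Each of these transfers goes from at least one unit above the front to at least one unit below it. Choose η so small that one copy of the old engine has input no larger than any of these transfers. Replace each transfer by as many complete copies as fit, and transfer the remainder directly. The copies take their inputs from the donor and give their outputs to the receiver, so all their moves become legal transfers.

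At least half of each amount passes through the copies. The cycle therefore moves at least $Gk(M-4)N/2$, which is at least $G(M-4)/14>GM/20$ times its input. Reaching the starting state from level 0, and returning, takes a fixed amount of input and output. Enough repetitions of the cycle thus give gain $GM/20$.

The number of nodes is $2k+3LMq+20LM(M^3+3)\le30Lk/\varepsilon$. •

### 4.3 Realizing the transfers by the SPM algorithm

**Proof of Theorem 4:** Let $M$ be the largest power of two with $M^8\le n$. Start with an engine of size $M^4$ and gain 1. Apply Lemma 7 as often as possible while keeping the size at most $n/2-2$. There are $\Theta(\log n/\log\log n)$ applications, so the final gain is $G=\exp(\Omega(\log^2n/\log\log n))$.

Add two plain nodes at levels $\pm Y'$, with $Y'$ a large integer. They supply the inputs and absorb the outputs. Repeat the engine until its total input is at least $Y'/2$. This gives a sequence of transfers with $\lambda^*=0$, $D=Y'$ and total amount at least $GD/2$. The amounts are rational, so we can split them into transfers of one common amount β.

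Replace each node $i$ by $u_i\in U$ and $v_i\in V$, both at the level of $i$, with
$$c_{s,u_i}=Z+g_i,\qquad c_{v_i,t}=Z-g_i\qquad\text{on }[-Y',Y'].$$
Let $W=\{w,w'\}$. Add infinite-capacity arcs from every $u_i$ to both nodes of $W$, and from both nodes of $W$ to every $v_i$. Split the initial flow of each $u_i$ and $v_i$ equally between its two arcs. This flow balances because $\sum_ix_i=0$. Take $Z$ so large that the flows on these arcs stay above β throughout.

Finally add an arc $(w,w')$ with capacity β and flow 0. We use it alternately in the two directions, as in the classical slow example for augmenting paths (Edmonds & Karp 1972). While its flow is 0 or β, any two nodes $u_i$ and $v_j$ are joined, in either direction, by a path through it of residue capacity exactly β.

Simulate a transfer of β from $i$ to $j$ by two operations on such paths. The first moves load from $u_i$ to $v_j$, and the second from $v_i$ to $u_j$. The original transfer is legal, so equalization would need at least β. Each operation therefore pushes exactly β. Both $T$ and $D$ are doubled, which proves the theorem. •

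The operations begin and end at finitely many levels. The capacities can therefore be smoothed, keeping their values at those levels and at 0, with slope ratio still at most κ.

## 5. Conclusions and Future Work

For continuous, strictly monotone capacities, the flows of the SPM algorithm converge absolutely under every order of operations. The worst-case total flow per unit of imbalance is $\Theta(2^n)$. With a fixed slope ratio $\kappa>1$ it is $\exp(\Theta(\log^2n/\log\log n))$ over general networks, and it is $O(n)$ if the capacities are also affine.

The upper bounds apply to every sequence of transfers. The construction in Theorem 4 uses two nodes in $W$ to limit the size of each push, and we do not know whether its lower bound holds on bipartite networks. It also remains to determine the worst case when κ grows with $n$.

## Appendix A: Proof of the Covering Lemma

A heavy point is, up to a small error, a sharp minimum of $E_\tau$ plus a suitable sum of the functions $g_i$. We learn this sum by the perceptron argument of Novikoff (1962), branching over all possible corrections. Write $g(y)$ for the vector $(g_i(y))_i$.

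*Step 1: A witness for a heavy point.* Let $(\tau,z)$ be heavy. Let $A$ consist of all nodes above $z+2\ell$ and exactly $m$ of the nodes within $2\ell$ of $z$. Put
$$F(y)=E_\tau(y)+\langle\mathbf 1_A,\,g(y)-x(\tau)\rangle=\sum_{i\in A}(g_i(y)-x_i)^++\sum_{i\notin A}(x_i-g_i(y))^+.$$
Then $F(z)\le2\kappa r\ell$ and $F(y)\ge m(|y-z|-2\ell)$. Hence
$$F(y)-F(z)\ge\tfrac m2|y-z|\qquad\text{whenever }|y-z|\ge h_0. \tag{A.1}$$

*Step 2: Tracking sharp minima.* Fix a box $B'=J'\times I'$ starting at time $\tau_0$, a vector $u$ with entries in $[0,1]$, and $h>0$. Put
$$\phi_\tau(y)=E_\tau(y)-X([\tau_0,\tau])+\langle u,g(y)\rangle.$$
For $\tau\le\tau'$ we have $\phi_\tau(y)-\phi_{\tau'}(y)=b(y;[\tau,\tau'])$. So the values of φ on $B'$ differ by at most $C\omega(B')$.

Call $(\tau,z)\in B'$ *$h$-sharp* if
$$\phi_\tau(y)\ge\phi_\tau(z)+\tfrac m4|y-z|\qquad\text{for all }y\in I'\text{ with }|y-z|>h.$$
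These points form a compact set. If it is nonempty, let $(\tau_1,z_1)$ be an earliest one. Let $(\tau_{\nu+1},z_{\nu+1})$ be an earliest one with $\tau_{\nu+1}\ge\tau_\nu$ and $|z_{\nu+1}-z_\nu|\ge2h$, as long as one exists. Sharpness of the later point gives
$$b(z_\nu;[\tau_\nu,\tau_{\nu+1}])+\tfrac12mh\le\phi_{\tau_\nu}(z_\nu)-\phi_{\tau_{\nu+1}}(z_{\nu+1}). \tag{A.2}$$
The right sides telescope, so the sequence is finite.

Define the *$h$-boxes* of $(B',u)$ to be $[\tau_\nu,\tau_{\nu+1}]\times(I'\cap[z_\nu-3h,z_\nu+3h])$, with the last one extending to the end of $J'$. Their time intervals have disjoint interiors. For each $h$-sharp point $(\tau,z)$, one of them contains $\{\tau\}\times(I'\cap[z-h,z+h])$.

The last box has weight at most $\omega(B')$. Each other box has weight at most $X([\tau_\nu,\tau_{\nu+1}])+b(z_\nu;[\tau_\nu,\tau_{\nu+1}])+Crh$. By (A.2), the total weight is at most $C(r/m)\omega(B')$.

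*Step 3: A tree of corrections.* Build a tree of pairs $(B',u)$ with root $(B,0)$. At each vertex, form the $h$-boxes for all
$$h=2^eh_0,\qquad e=0,\dots,\lceil\log_2(|I|/\ell)\rceil.$$
Put the boxes with $h=h_0$ into the output family.

For each box with $h>h_0$, choose at most $Cr/m$ points of its level interval such that every level in it is within $mh/(32\kappa r)$ of a chosen point. For each ordered pair $(y',z')$ of chosen points, set
$$v=\frac{g(y')-g(z')}{h},\qquad \alpha=\frac{m}{576\kappa^2r}.$$
Create a child consisting of this box and the projection of $u+\alpha v$ onto the unit cube. Create no children at depth $\lceil9216\kappa^2(r/m)^2\rceil$.

From one depth to the next, the total weight grows by a factor of at most $C(r/m)^3(2+\log_2(|I|/\ell))$. So does the number of time intervals having a given instant in their interior. This proves a) and b).

*Step 4: Every heavy point is covered.* Fix a heavy point $(\tau,z)$ with witness $A$. We descend from the root, maintaining that the current box contains $\{\tau\}\times(I\cap[z-h_0,z+h_0])$.

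At a vertex $(B',u)$, take the least listed $h$ for which the point is $h$-sharp. It exists because the largest $h$ exceeds $|I|$. If $h=h_0$, an output box satisfies c).

Otherwise there is $y\in I'$ with $h/2<|y-z|\le h$ and $\phi_\tau(y)-\phi_\tau(z)<\frac m4|y-z|$. Subtracting this from (A.1) gives
$$\langle\mathbf 1_A-u,\ g(y)-g(z)\rangle\ge mh/8.$$
Both $y$ and $z$ lie in the $h$-box that covers the point. Rounding them to chosen points changes the inner product by at most $mh/16$. So some child with this box has
$$\langle\mathbf 1_A-u,v\rangle\ge m/16,\qquad \|v\|_2^2\le36\kappa^2r.$$
Passing to that child lowers $\|\mathbf 1_A-u\|_2^2$ by at least
$$\alpha m/8-36\alpha^2\kappa^2r=\frac{m^2}{9216\kappa^2r}.$$
This squared distance is at most $r$ at the root and is never negative. The case $h=h_0$ must therefore occur by the last depth of the tree, which proves c). •
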